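\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\omb}{\overline{\omega}}

\title{When Does a Capra-Convex Set\\ Contain a Sparse Vector?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capra-convex sets are cones that were introduced as constraint sets for the
minimization of the $\ell_0$ pseudonorm. This paper studies how large such a
set must be in order to contain a sparse vector. Among the sets that avoid the
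origin, those that are Capra-convex for every source norm are the pointed
closed convex cones with their apex removed. We prove that the supremum of the
solid angles of such sets without $k$-sparse vectors in $\RR^n$ is
$\Phi\bigl(-(1+o(1))\sqrt{2n\psi(k/n)}\bigr)$ as $n\to\infty$, uniformly in
$1\le k<n$. Here $\Phi$ is the normal distribution function and $\psi$ is
explicit. In particular, a fixed solid angle $\omega\in(0,1/2)$ guarantees a
vector with at most $(\Phi^{-1}(1-\omega)+o(1))\sqrt{n/\log n}$ nonzero
components, and the constant is optimal. In the separation oracle model, the
threshold is also computational. Above it, a randomized algorithm finds a
$k$-sparse vector in polynomial time. Below it, about $\binom nk/2$ calls can be
necessary, even if such a vector is known to exist. For the $\ell_\infty$
source norm and $k/\sqrt n\to\infty$, the same exponent holds for all
Capra-convex sets, convex or not. For the $\ell_p$ source norms with
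$p<\infty$, Capra-convexity alone gives no such guarantee.
\end{abstract}

\noindent{\small\textbf{Keywords}\quad Capra-convex set; $\ell_0$ pseudonorm;
Solid angle; Ehrhard inequality; Oracle complexity}

\section{Introduction}
\label{sec:intro}

Since Minkowski's theorem on lattice points, a recurring theme in convexity has
been that a large convex set must contain a point with a special structure. In
discrepancy theory, a symmetric convex set of large Gaussian measure contains a
partial coloring~\cite{Gluskin,Giannopoulos}, and a fractional one can be found
efficiently~\cite{Rothvoss}. In compressive sensing, the size of a convex cone
decides sharply whether a \emph{random} subspace meets it~\cite{Gordon,ALMT}.
Sparse optimization raises a question of the same kind for a \emph{fixed} family
of subspaces, the coordinate ones.

This question arises directly in Capra-convexity. Chancelier and De~Lara showed
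that the $\ell_0$ pseudonorm is convex with respect to a coupling that is
constant along primal rays (Capra)~\cite{CDL}. With a view to minimizing
$\ell_0$ under constraints, Chancelier, De~Lara, Le~Franc and Rakotomandimby
then characterized the Capra-convex sets~\cite{CDLR}. They observed that a
constraint set may be replaced by its conical hull, and that Capra-convexity of
this hull depends on the source norm that defines the coupling. Their results
identify the admissible problems, but do not address the optimal value of these
problems or the cost of solving them. As the constraint is a cone, its natural
size is its solid angle, and we ask:
\begin{center}
how large must a Capra-convex set be to contain a sparse vector,\\
and can that vector then be found?
\end{center}

We answer both questions, up to a factor $1+o(1)$ on the Gaussian quantile of
the solid angle, for the sets that are Capra-convex for every source norm. The
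two answers are given by the same threshold. It is reached by the cone of
vectors in which any $n-k$ components have a positive sum.

The closest earlier estimate that we know is implicit in Kleitman's diameter
theorem~\cite{Kleitman}, used as in Spencer's partial coloring
argument~\cite{Spencer}. Let $1\le k<n$, and let $C\subseteq\RR^n$ be a convex
set all of whose points have more than $k$ nonzero components. If two points of
$C$ differ only by signs, then they differ in fewer than $n-k$ places, since
their midpoint is in $C$. Kleitman's theorem therefore bounds the Gaussian
measure of $C$ by
\begin{equation}
2^{-n}\sum_{i\le (n-k)/2}\binom ni\;\le\; e^{-k^2/(2n)} .
\label{eq:kleitman}
\end{equation}
For $k=o(n)$, our results multiply this exponent by $(2+o(1))\log(n/k)$. For $k$
proportional to $n$, they give the exact exponent. The proofs fix one component
at a time and use the concavity properties of Gaussian sections. This scheme is
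not new: Maurey used it with Pr\'ekopa's theorem to prove deviation
inequalities~\cite{Maurey}, and Banaszczyk and Szarek used it with Ehrhard's
inequality to find lattice points~\cite{BS}. What we add is the solution of the
one-dimensional problems that $\ell_0$ produces, matching constructions at all
scales, and the complexity bounds.

The paper is organized as follows. First, we recall the required notions in the
rest of \S\ref{sec:intro}. Second, we state the threshold and its algorithmic
counterpart in \S\ref{sec:main}. Third, we examine nonconvex Capra-convex sets
for specific source norms in \S\ref{sec:examples}. The longer proofs are
gathered in Appendix~\ref{sec:proofs}.

\subsection{Convex sets and Gaussian measure}

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\cco$ for
the closed convex hull. The number of nonzero components of $x\in\RR^n$ is
$\ell_0(x)$, and $x$ is \emph{$k$-sparse} if $\ell_0(x)\le k$. A \emph{cone} is
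a set that is stable under multiplication by positive scalars, so it may omit
the origin. It is \emph{pointed} if it contains no pair of opposite nonzero
vectors. We set $\cone(X)=\{tx: x\in X,\ t>0\}$.

Let $\gamma_n$ be the standard Gaussian measure on $\RR^n$, with $\gamma_0$ the
unit mass on a point. Throughout, $g$ is a standard normal variable, with
density $\varphi$ and distribution function $\Phi$. The \emph{solid angle} of a
measurable cone $K$ is $\omega(K)=\gamma_n(K)$. It is the fraction of the
Euclidean sphere that $K$ covers. We use the elementary bounds
\begin{equation}
t^2/2\le-\log\Phi(-t)\le t^2/2+t+1 ,\qquad t\ge0 ,
\label{eq:tail}
\end{equation}
and two classical theorems. By Pr\'ekopa's theorem~\cite{Prekopa}, marginals of
log-concave functions are log-concave. By Ehrhard's inequality~\cite{Ehrhard},
for convex sets $A,B\subseteq\RR^d$ with measures in $(0,1)$ and for
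$t\in[0,1]$,
\begin{equation}
\Phi^{-1}\bigl(\gamma_d((1-t)A+tB)\bigr)\ge
(1-t)\Phi^{-1}(\gamma_d(A))+t\,\Phi^{-1}(\gamma_d(B)) .
\label{eq:ehrhard}
\end{equation}

\subsection{Background on Capra-convex sets}

Let $\|\cdot\|$ be a norm on $\RR^n$, called the \emph{source norm}, with unit
sphere $S$. Set $\varrho(x)=x/\|x\|$ for $x\ne0$, and $\varrho(0)=0$. The Capra
coupling is $(x,y)\mapsto\langle\varrho(x),y\rangle$. A function is
\emph{Capra-convex} if it equals its biconjugate for this coupling. This is the
case of $\ell_0$ for the $\ell_p$ source norms with $1<p<\infty$
(see~\cite{CDL,LCD}). A set is Capra-convex if its indicator function is. By
\cite[Theorem~2.3]{CDLR},
\begin{equation}
K\text{ is Capra-convex}\iff K\text{ is a cone and }
\varrho(K)=\cco(\varrho(K))\cap(S\cup\{0\}) .
\label{eq:capra}
\end{equation}
In that case, $K\cup\{0\}$ is closed~\cite[Corollary~2.4]{CDLR}.

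\section{Sparse vectors in Capra-convex sets}
\label{sec:main}

In \S\ref{sec:threshold}, we determine the solid angle that forces a sparse
vector. In \S\ref{sec:algo}, we turn to the cost of finding it. In
\S\ref{sec:variants}, we treat penalized problems and equality constraints.

\subsection{Definitions and sharp threshold}
\label{sec:threshold}

\paragraph{Sets that are Capra-convex for every source norm.}
The minimization of $\ell_0$ is trivial on a set that contains the origin, so we
leave such sets aside.

\begin{definition}
A set $K\subseteq\RR^n\setminus\{0\}$ is \emph{universally Capra-convex} if it
is Capra-convex for every source norm. For $1\le k<n$, we denote by
$\omega^*(n,k)$ the supremum of $\omega(K)$ over the universally Capra-convex
sets $K$ that contain no $k$-sparse vector.
\end{definition}

This class contains the conical hull of every compact convex constraint set that
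avoids the origin~\cite[Proposition~2.7]{CDLR}.

\begin{proposition}
\label{pr:universal}
A set $K\subseteq\RR^n\setminus\{0\}$ is universally Capra-convex if and only if
$K\cup\{0\}$ is a pointed closed convex cone. In that case, $K$ is convex.
\end{proposition}

\begin{proof}
Sufficiency is \cite[Corollary~2.6]{CDLR}. Conversely, let $K$ be universally
Capra-convex. Then $K$ is a cone and $K\cup\{0\}$ is closed. It is pointed,
since otherwise \eqref{eq:capra} would give $0\in K$. Let $x,y\in K$ be linearly
independent, and take as source norm the $\ell_1$ norm in a basis that contains
$x$ and $y$. Then $x$, $y$ and $(x+y)/2$ belong to $S$, so $x+y\in K$ by
\eqref{eq:capra}. Hence $K$ is stable under addition, and both $K$ and
$K\cup\{0\}$ are convex.
\end{proof}

For $0\le k<n$ and $\delta>0$, we introduce the cones
\begin{subequations}
\begin{align}
C_{n,k}&=\Bigl\{x:\ \sum_{j\in I}x_j>0
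\text{ for all } I\subseteq[n]\text{ of size }n-k\Bigr\} ,\\
K_{n,k}^\delta&=\Bigl\{x\ne0:\ \sum_{j\in I}x_j\ge\delta|x|
\text{ for all } I\subseteq[n]\text{ of size }n-k\Bigr\} .
\label{eq:Kdelta}
\end{align}
\end{subequations}
Neither contains a $k$-sparse vector. The sets $K_{n,k}^\delta$ are universally
Capra-convex, and they increase to $C_{n,k}$ as $\delta\downarrow0$. Hence
$\omega(C_{n,k})\le\omega^*(n,k)$ for $1\le k<n$.

\paragraph{Main results.}
For $\lambda,r\in[0,1]$, we define
\begin{equation}
c(\lambda)=\log\,\sup_{a\ge0}\EE\,e^{\min(ag,\lambda)} ,\qquad
\psi(r)=\max_{0\le\lambda\le1}\bigl(\lambda r-c(\lambda)\bigr) .
\label{eq:psi}
\end{equation}
The maximum is attained because $c$ is lower semicontinuous. The function $\psi$
is convex, nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Our first result
holds in every dimension and for every convex set.

\begin{theorem}
\label{th:upper}
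Let $1\le k<n$, and set
\begin{equation}
\omb(n,k)=\min\Biggl\{\,e^{-n\psi((k+1)/n)},\ \ \min_{\sigma>0}\,
\Phi\Biggl(-\frac{k}{\sqrt{n\sigma^{-2}+6k\,e^{\sigma^2/2}}}\Biggr)\Biggr\} .
\label{eq:omb}
\end{equation}
Every convex set $C\subseteq\RR^n$ with $\gamma_n(C)>\omb(n,k)$ contains a
$k$-sparse vector.
\end{theorem}

Our second result is that this bound is asymptotically sharp over the whole
range of $k$.

\begin{theorem}
\label{th:sharp}
Set $\beta(n,k)=\sqrt{2n\psi(k/n)}$. For every $\varepsilon\in(0,1)$, there is
$n_0$ such that, for all $n\ge n_0$ and all $1\le k<n$,
\begin{equation}
\Phi\bigl(-(1+\varepsilon)\beta(n,k)\bigr)\le\omega(C_{n,k})\le\omega^*(n,k)
\le\omb(n,k)\le\Phi\bigl(-(1-\varepsilon)\beta(n,k)\bigr) .
\label{eq:sharp}
\end{equation}
Moreover, $\psi$ is an increasing bijection from $[0,1]$ onto $[0,\log2]$, and
$\psi(r)\sim r^2\log(1/r)$ as $r\to0$.
\end{theorem}

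Read in the other direction, Theorem~\ref{th:sharp} gives the worst optimal
value of a sparse optimization problem in terms of the size of its constraint
set.

\begin{corollary}[worst optimal value]
\label{co:value}
Let $k^*(n,\omega)$ be the largest value of $\min_K\ell_0$ over the universally
Capra-convex sets $K\subseteq\RR^n$ of solid angle at least $\omega$. As
$n\to\infty$,
\[
k^*(n,\omega)\sim
\begin{cases}
\Phi^{-1}(1-\omega)\sqrt{n/\log n}&\text{if }\omega\in(0,1/2)\text{ is fixed},\\[2pt]
\sqrt{2nt/\log(n/t)}&\text{if }\omega=e^{-t}\text{ with }t\to\infty,\ t=o(n),\\[2pt]
\psi^{-1}(\alpha)\,n&\text{if }\omega=e^{-\alpha n}\text{ with }\alpha\in(0,\log2)\text{ fixed}.
\end{cases}
\]
\end{corollary}

The graph of $\psi$ over $(0,1)$ has a closed parametric form. For $z\in\RR$,
set $a=\varphi(z)/\Phi(z)$, $\tau=z+a$ and $\lambda=a\tau$. Then
\begin{equation}
e^{c(\lambda)}=e^{a^2/2}\Phi(z)+e^\lambda\Phi(-\tau) ,\qquad
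r=e^{\lambda-c(\lambda)}\Phi(-\tau) ,\qquad \psi(r)=\lambda r-c(\lambda) .
\label{eq:param}
\end{equation}
The following rounded values, obtained for $z=2,1,0,-1$, compare $\psi$ with the
exponential rate of the left-hand side of \eqref{eq:kleitman}.
\begin{center}
\begin{tabular}{l|cccc}
$r=k/n$&0.022&0.140&0.369&0.568\\\hline
exact rate $\psi(r)$&0.0015&0.032&0.150&0.293\\
rate from Kleitman's theorem&0.00025&0.010&0.070&0.171
\end{tabular}
\end{center}

\subsection{The cost of finding a sparse vector}
\label{sec:algo}

A \emph{separation oracle} for a convex set $C$ takes a point $x$. It either
asserts that $x\in C$, or returns $y$ such that $\langle y,z-x\rangle<0$ for all
$z\in C$. Universally Capra-convex sets admit such oracles, by
Proposition~\ref{pr:universal}. We count oracle calls and operations on real
numbers. Drawing a random number, or evaluating $\exp$, $\log$ or $\Phi$, is one
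operation. The numbers $\lambda$, $c(\lambda)$ and $\sigma$ that realize
\eqref{eq:omb} depend on $(n,k)$ only, and we regard them as given.

\begin{theorem}
\label{th:algo}
Let $1\le k<n$.
\begin{itemize}
\item[$(i)$] Let $\varepsilon\in(0,1]$. There is a randomized algorithm that,
given a separation oracle for a convex set $C\subseteq\RR^n$ with
$\gamma_n(C)\ge(1+\varepsilon)\omb(n,k)$, returns a $k$-sparse point of $C$ with
probability at least $2/3$, in time polynomial in $n$ and $1/\varepsilon$.
\item[$(ii)$] Let $\omega<\omega(C_{n,k})$ and $1\le t\le k$. Consider the
universally Capra-convex sets that have solid angle at least $\omega$ and
contain a $t$-sparse vector. Suppose that a randomized algorithm, given any
separation oracle for any such set, makes at most $q$ calls and returns a
$k$-sparse point of the set with probability at least $1/2$. Then
\[
q+1\ge\frac12\binom nt\Big/\binom kt\ge\frac12\Bigl(\frac nk\Bigr)^t .
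\]
\end{itemize}
\end{theorem}

Item $(ii)$ shows that the promise of a much sparser solution does not restore
polynomial complexity: if $k\le n/2$ and $t/\log n\to\infty$, the number of calls
is superpolynomial. With $t=k$, we obtain the following transition.

\begin{corollary}[computational threshold]
\label{co:transition}
Fix $\varepsilon\in(0,1)$, let $n$ be large enough and let $1\le k<n$. Consider
the problem of finding, with probability at least $2/3$, a $k$-sparse point in a
universally Capra-convex set $K$ that contains one and is given by a separation
oracle.
\begin{itemize}
\item[$(i)$] Under the promise $\omega(K)\ge\Phi(-(1-\varepsilon)\beta(n,k))$,
it can be solved in time polynomial in $n$.
\item[$(ii)$] Under the promise $\omega(K)\ge\Phi(-(1+\varepsilon)\beta(n,k))$,
it requires at least $\frac12\binom nk-1$ calls in the worst case.
\end{itemize}
\end{corollary}

\subsection{Penalized problems and equality constraints}
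\label{sec:variants}

The function $c$ in \eqref{eq:psi} is the best constant in an inequality for
penalized problems. This inequality is exact in every dimension.

\begin{proposition}
\label{pr:penalized}
Let $\lambda\in(0,1)$. Every convex function $f\colon\RR^n\to(-\infty,+\infty]$
satisfies
\[
\inf_{x\in\RR^n}\bigl(f(x)+\lambda\ell_0(x)\bigr)\le
n\,c(\lambda)-\log\int e^{-f}d\gamma_n .
\]
Equality holds for $f(x)=-\sum_j\min(ax_j,\lambda)$, where $a$ attains the
supremum in \eqref{eq:psi}.
\end{proposition}

Linear equations may confine the conical hull of a constraint set to a subspace.
Its solid angle should then be measured inside that subspace.

\begin{proposition}
\label{pr:equality}
Let $H\subseteq\RR^n$ be a subspace of codimension $m$, with standard Gaussian
measure $\gamma_H$, and let $1\le k<n-m$. Every convex set $C\subseteq H$ with
$\gamma_H(C)>\binom nm^{1/2}\,\omb(n-m,k)$ contains an $(m+k)$-sparse vector.
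\end{proposition}

\begin{proof}
Let $d=n-m$, and write $C=UC'$, where the columns of the $n\times d$ matrix $U$
form an orthonormal basis of $H$. By the Cauchy--Binet formula, some set $J$ of
$d$ rows satisfies $|\det U_J|\ge\binom nm^{-1/2}$. Since $|U_Jz|\le|z|$, a
change of variables gives
$\gamma_d(U_JC')\ge|\det U_J|\,\gamma_d(C')>\omb(d,k)$. By
Theorem~\ref{th:upper}, some point of $C$ has at most $k$ nonzero components
in~$J$.
\end{proof}

Thus, $o(n)$ equations do not affect the guarantee $(\psi^{-1}(\alpha)+o(1))n$
of Corollary~\ref{co:value}.

\section{Examples with specific source norms}
\label{sec:examples}

For a given source norm, a Capra-convex set need not be convex. We show in
\S\ref{sec:poly} that the exponent of Theorem~\ref{th:sharp} persists when the
unit ball has few facets. We then review the $\ell_p$ norms in \S\ref{sec:lp}.

\subsection{Polyhedral source norms}
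\label{sec:poly}

\begin{proposition}
\label{pr:poly}
Suppose that the unit ball of the source norm is a polytope with $N$ facets, and
let $1\le k<n$. Let $\omega_S(n,k)$ be the supremum of the solid angles of the
Capra-convex sets with no nonzero $k$-sparse vector. Then
\[
\omega(C_{n,k})\le\omega_S(n,k)\le N\,\omb(n,k) .
\]
In particular, $\log\omega_S(n,k)\sim-n\psi(k/n)$ whenever $n\to\infty$ and
$\log N=o(n\psi(k/n))$.
\end{proposition}

\begin{proof}
The lower bound is given by the sets $K_{n,k}^\delta$. Let $K$ be Capra-convex.
By \eqref{eq:capra}, $K\setminus\{0\}$ is the union, over the facets $F$, of the
convex sets $\cone\bigl(\cco(\varrho(K))\cap F\bigr)$. We apply
Theorem~\ref{th:upper} to each of them. The last assertion follows from
\eqref{eq:sharp} and \eqref{eq:tail}.
\end{proof}

\subsection{The $\ell_p$ source norms}
\label{sec:lp}

\paragraph{The $\ell_\infty$ norm.}
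Here $N=2n$. For fixed $u>0$, we have $n\psi(u/\sqrt n)\sim\frac12u^2\log n$, and
$\psi$ is increasing. Proposition~\ref{pr:poly} therefore gives the exact
exponent for all Capra-convex sets as soon as $k/\sqrt n\to\infty$.

\paragraph{The $\ell_p$ norms with $p<\infty$.}
By \eqref{eq:capra}, a Capra-convex set that avoids the origin lies in a
half-space, so its solid angle is at most $1/2$. For $p<\infty$, it can approach
this value without any vector having a zero component.

\begin{example}
Let the source norm be $\|\cdot\|_p$ with $1\le p<\infty$, and let $\delta>0$.
The cone
\[
K=\{x:\ x_1>0,\ \ |x_j|\ge\delta\|x\|_p\text{ for all }j\in[n]\}
\]
is Capra-convex, $\ell_0=n$ on $K$, and $\omega(K)\to1/2$ as $\delta\to0$.
\end{example}

\begin{proof}
Only Capra-convexity needs a proof. The set $\varrho(K)$ is compact, so any
$x\in\cco(\varrho(K))$ is a convex combination $\sum_l\alpha_lx^l$ of points of
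$\varrho(K)$. Then $x_1\ge\delta$, so $x\ne0$. Set $y_j=\sum_l\alpha_l|x^l_j|$.
We have $|x_j|\le y_j$, $y_j\ge\delta$ and $\|y\|_p\le1$. If $\|x\|_p=1$, then
$|x_j|=y_j$ for all $j$, because $p<\infty$. Hence $x\in\varrho(K)$, and
\eqref{eq:capra} holds.
\end{proof}

\section{Conclusion}

For constraint sets that are Capra-convex for every source norm, we have
determined asymptotically the solid angle that guarantees a $k$-sparse vector.
In the separation oracle model, the same value separates polynomial time from
the enumeration of supports. For a specific source norm, the outcome depends on
the unit ball: the exponent is unchanged if the ball has few facets, whereas
there is no guarantee for the $\ell_p$ norms with $p<\infty$.

Two questions remain. We have not proved that
$\omega^*(n,k)=\omega(C_{n,k})$ for all $n$ and $k$, although we expect it. We
also do not know the exact exponent when the number of equality constraints is
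proportional to $n$.

\appendix
\section{Appendix: proofs}
\label{sec:proofs}

\subsection{Generic lemmas}

For a convex set $C\subseteq\RR\times\RR^d$ with $d\ge0$, let
$C_s=\{x:(s,x)\in C\}$. We call $h(s)=\gamma_d(C_s)$ the \emph{profile} of $C$.
Thus $\gamma_{d+1}(C)=\EE h(g)$. Concave functions may take the value $-\infty$.

\begin{lemma}
\label{le:profile}
Let $h$ be a profile. Then $th$ is a profile for every $t\in(0,1]$, and $\log h$
is concave. If $h<1$ everywhere, then $\Phi^{-1}\circ h$ is concave.
\end{lemma}

\begin{proof}
If $J$ is an interval with $\gamma_1(J)=t$, then $th$ is the profile of
$C\times J$. Taking $J=\RR$, we may assume that $d\ge1$. Concavity of $\log h$
follows from Pr\'ekopa's theorem. Concavity of $\Phi^{-1}\circ h$ follows from
\eqref{eq:ehrhard} and the inclusion
$C_{(1-t)s+ts'}\supseteq(1-t)C_s+tC_{s'}$.
\end{proof}

\begin{lemma}
\label{le:line}
Let $u\colon\RR\to[-\infty,\lambda]$ be concave, with $u(0)\le0$. There is
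$a\in[-\infty,+\infty]$ such that $u(s)\le\min(as,\lambda)$ for all $s\ne0$.
Consequently, for every continuous nondecreasing function
$\chi\colon[-\infty,\lambda]\to\RR$,
\[
\EE\chi(u(g))\le\sup_{a\ge0}\EE\chi(\min(ag,\lambda)) .
\]
\end{lemma}

\begin{proof}
For $s'<0<s$, concavity and $u(0)\le0$ give $u(s)/s\le u(s')/s'$. So
$a=\sup_{s>0}u(s)/s$ is suitable. The quantity $\EE\chi(\min(ag,\lambda))$ is
even in $a$, and it is continuous on $[0,+\infty]$ by dominated convergence.
\end{proof}

The optimal slope $a$ will be located with the help of the function
\[
Q(\tau,\Lambda)=\int_{-\infty}^1v\,e^{\Lambda v+\tau^2(1-v^2)/2}\,dv ,
\qquad\tau\ge0,\ \Lambda>0 .
\]

\begin{lemma}
\label{le:Q}
The function $Q$ is continuous and strictly increasing in each variable.
Moreover:
\begin{itemize}
\item[$(i)$] $Q(0,\Lambda)=e^\Lambda(\Lambda-1)/\Lambda^2$, and
$Q(\tau,\Lambda)\to+\infty$ as $\tau\to\infty$;
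\item[$(ii)$] $Q(\tau,\Lambda)\le0$ whenever $\Lambda e^\Lambda\le\tau\varphi(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Folding the negative half-line onto the positive one gives
\[
Q(\tau,\Lambda)=\int_0^1v\,(e^{\Lambda v}-e^{-\Lambda v})\,e^{\tau^2(1-v^2)/2}dv
-\int_1^\infty v\,e^{-\Lambda v}e^{-\tau^2(v^2-1)/2}dv .
\]
This yields continuity, monotonicity and the limit in $(i)$. The value at
$\tau=0$ is obtained by integration by parts. For $v\le1$, the mean value
theorem gives $ve^{\Lambda v}\le v+\Lambda e^\Lambda v^2$. Hence
\[
e^{-\tau^2/2}Q(\tau,\Lambda)\le\int_{-\infty}^1ve^{-\tau^2v^2/2}dv
+\Lambda e^\Lambda\int_\RR v^2e^{-\tau^2v^2/2}dv
=\frac{\sqrt{2\pi}}{\tau^3}\bigl(\Lambda e^\Lambda-\tau\varphi(\tau)\bigr) ,
\]
which proves $(ii)$.
\end{proof}

In the next definition, $j$ is the number of components that remain to be
chosen, and $i$ is the number of them that may be nonzero.

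\begin{definition}
A table of positive numbers $(W_{j,i})_{0\le j\le n,\,0\le i\le k}$ is
\emph{admissible} if $W_{j,0}\ge1/2$ for $j\ge1$ and if, for all $i,j\ge1$ and
every profile $h$,
\begin{equation}
h(0)\le W_{j-1,i}\ \text{ and }\ \sup h\le W_{j-1,i-1}
\quad\Longrightarrow\quad\EE h(g)\le W_{j,i} .
\label{eq:adm}
\end{equation}
\end{definition}

\begin{lemma}
\label{le:table}
If $W$ is admissible, every convex set $C\subseteq\RR^j$ with
$\gamma_j(C)>W_{j,i}$ contains an $i$-sparse vector.
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$, then $C$ is nonempty, which is enough. If
$j\ge1$ and $i=0$, then $0\in C$, because a convex set that misses the origin
lies in a half-space of measure $1/2$. Otherwise, let $h$ be the profile of $C$.
By \eqref{eq:adm}, either $h(0)>W_{j-1,i}$, or $h(s)>W_{j-1,i-1}$ for some $s$.
So either $C_0$ contains an $i$-sparse vector, or $C_s$ contains an
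$(i-1)$-sparse vector. Both cases give an $i$-sparse vector of $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

By Lemma~\ref{le:table}, it suffices to produce an admissible table for each of
the two terms in \eqref{eq:omb}.

\medskip\noindent$\bullet$ \emph{First table.} Let $\lambda\in[0,1]$, and set
\begin{equation}
W_{j,i}=e^{jc(\lambda)-\lambda(i+1)} .
\label{eq:table1}
\end{equation}
Taking $a=0$ and $a\to\infty$ in \eqref{eq:psi} gives
\begin{equation}
c(\lambda)\ge\max(0,\lambda-\log2) ,
\label{eq:clower}
\end{equation}
so $W_{j,0}\ge1/2$ for $j\ge1$. Let $h$ satisfy the hypotheses of
\eqref{eq:adm}. The function $u=\log(h/W_{j-1,i})$ is concave, with $u(0)\le0$
and $u\le\lambda$. Lemma~\ref{le:line} with $\chi=\exp$ gives
$\EE h(g)\le e^{c(\lambda)}W_{j-1,i}=W_{j,i}$. The table is therefore
admissible. For the best $\lambda$, we have $W_{n,k}=e^{-n\psi((k+1)/n)}$.

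\medskip\noindent$\bullet$ \emph{Second table.} Let $\sigma>0$, and set
\begin{equation}
W_{j,i}=\Phi(-i\mu_j) ,\qquad
\mu_j=\bigl(j\sigma^{-2}+6k\,e^{\sigma^2/2}\bigr)^{-1/2} .
\label{eq:table2}
\end{equation}
Then $W_{j,0}=1/2$. Let $h$ satisfy the hypotheses of \eqref{eq:adm}, and write
$\mu=\mu_{j-1}$. We have $h\le1/2$, so $u=\Phi^{-1}\circ h+i\mu$ is concave, with
$u(0)\le0$ and $u\le\mu$. By Lemma~\ref{le:line},
\[
\EE h(g)\le\sup_{a\ge0}J(a) ,\qquad
J(a)=\EE\,\Phi\bigl(-i\mu+\min(ag,\mu)\bigr) .
\]
For $a>0$, we have
$J'(a)=\int_{-\infty}^{\mu/a}s\,\varphi(as-i\mu)\varphi(s)\,ds$. The substitution
$s=\mu v/a$ shows that $J'(a)$ has the sign of
$Q\bigl(\sqrt{\mu^2+\mu^2/a^2},\,i\mu^2\bigr)$.

Set $\tau_0=\sqrt{1+\sigma^2}$ and $\theta=e^{-\sigma^2/2}/6$. Then
\[
\theta e^\theta\le\frac{e^{-\sigma^2/2}}{5}
\le\frac{e^{-\sigma^2/2}}{\sqrt{2\pi e}}=\varphi(\tau_0)\le\tau_0\varphi(\tau_0) ,
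\]
so $Q(\tau_0,\theta)\le0$ by Lemma~\ref{le:Q}. We also have
$i\mu^2\le k\mu_0^2=\theta$, and $\mu^2+\mu^2/a^2\le\tau_0^2$ when
$a\ge\mu/\sigma$. As $Q$ is increasing, $J$ is nonincreasing on
$[\mu/\sigma,\infty)$. For $0\le a\le\mu/\sigma$, we drop the truncation:
\[
J(a)\le\EE\,\Phi(-i\mu+ag)=\Phi\Bigl(\frac{-i\mu}{\sqrt{1+a^2}}\Bigr)
\le\Phi\Bigl(\frac{-i}{\sqrt{\mu^{-2}+\sigma^{-2}}}\Bigr)=W_{j,i} .
\]
The table is therefore admissible. For the best $\sigma$, $W_{n,k}$ is the
second term in \eqref{eq:omb}.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}
\label{sec:proofsharp}

The two inner inequalities in \eqref{eq:sharp} follow from
\S\ref{sec:threshold} and Theorem~\ref{th:upper}. We prove the other assertions
in four steps.

\medskip\noindent\emph{Step 1: the optimal slope.} For $\lambda\in(0,1]$ and
$a>0$, the derivative of $\EE e^{\min(ag,\lambda)}$ with respect to $a$ is
\begin{equation}
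\int_{-\infty}^{\lambda/a}s\,e^{as}\varphi(s)\,ds .
\label{eq:derivative}
\end{equation}
It has the sign of $Q(\lambda/a,\lambda)$. For $\lambda=1$, it is positive by
Lemma~\ref{le:Q}, so $c(1)=1-\log2$. With \eqref{eq:clower}, this gives
$\psi(1)=\log2$.

For $\lambda\in(0,1)$, Lemma~\ref{le:Q} gives a unique $\tau=\tau(\lambda)>0$
with $Q(\tau,\lambda)=0$, and the supremum in \eqref{eq:psi} is attained at
$a=\lambda/\tau$. As $Q$ is continuous and strictly increasing, $\tau(\lambda)$
is continuous. It tends to $\infty$ as $\lambda\to0$, by
Lemma~\ref{le:Q}$(ii)$. It tends to $0$ as $\lambda\to1$, because $Q(\tau,1)>0$
for all $\tau>0$.

Let $\xi=\min(g/\tau,1)$, so that $\EE e^{\lambda\xi}=e^{c(\lambda)}$. Since
\eqref{eq:derivative} vanishes at $a=\lambda/\tau$, the mean of $\xi$ under the
tilted probability $e^{\lambda\xi-c(\lambda)}d\PP$ is
\[
r(\lambda)=e^{\lambda-c(\lambda)}\Phi(-\tau) .
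\]
This is continuous in $\lambda$, and it tends to $0$ as $\lambda\to0$. As
$\lambda\to1$, dominated convergence gives $\EE e^{\lambda\xi}\to e/2$, so
$r(\lambda)\to1$. Hence every $r\in(0,1)$ is of the form $r(\lambda)$.

\medskip\noindent\emph{Step 2: the exponential rate.} Fix $r=r(\lambda)$ and let
$k=\lfloor rn\rfloor$. If $\sum_{j\in[n]}\min(x_j/\tau,1)>rn$, then every set $I$
of size $n-k$ satisfies
\[
\sum_{j\in I}x_j/\tau\ge\sum_{j\in[n]}\min(x_j/\tau,1)-k>0 ,
\]
so $x\in C_{n,k}$. Let $Z_n$ be a sum of $n$ independent copies of $\xi$, and let
$\widetilde\PP$ be the product of the tilted probabilities. Then
\[
\omega(C_{n,k})\ge\PP(Z_n>rn)\ge e^{-n(\lambda r-c(\lambda))-\sqrt n}\;
\widetilde\PP\bigl(0<Z_n-rn\le\sqrt n\bigr) .
\]
The last probability has a positive limit, by the central limit theorem. On the
other hand, $\lambda r-c(\lambda)\le\psi(r)$, and
$\omega(C_{n,k})\le e^{-n\psi(r)}$ for large $n$ by Theorem~\ref{th:upper}.
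Therefore
\[
-\tfrac1n\log\omega(C_{n,\lfloor rn\rfloor})\longrightarrow
\psi(r)=\lambda r-c(\lambda) .
\]
This also proves \eqref{eq:param}, since \eqref{eq:derivative} equals
$e^{a^2/2}(a\Phi(z)-\varphi(z))$ with $z=\lambda/a-a$.

The cones $C_{n,k}$ decrease with $k$, from a half-space for $k=0$ to an orthant
for $k=n-1$. The functions
$r\mapsto-\frac1n\log\omega(C_{n,\min(\lfloor rn\rfloor,n-1)})$ are thus
nondecreasing, and they converge pointwise on $[0,1]$ to the continuous function
$\psi$. Such a convergence is uniform.

For $1\le k<n$, define $0<b_-\le b_+$ by $\omb(n,k)=\Phi(-b_-\sqrt n)$ and
$\omega(C_{n,k})=\Phi(-b_+\sqrt n)$. We have
$2^{-n}\le\omega(C_{n,k})\le\omb(n,k)\le e^{-n\psi(k/n)}$. With \eqref{eq:tail},
this shows that $b_\pm$ are bounded and that
\begin{equation}
\max_{1\le k<n}\bigl|b_\pm^2-2\psi(k/n)\bigr|\longrightarrow0 .
\label{eq:bulk}
\end{equation}

\medskip\noindent\emph{Step 3: small values of $k/n$.} Now let $r=k/n$ and
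$L(r)=r\sqrt{2\log(1/r)}$. Let $t_k(x)$ be the sum of the $k$ largest components
of $x$. Write a standard Gaussian vector as $G=\bar G\,(1,\dots,1)+G'$, where
$\bar G$ is the mean of its components. Then $\sqrt n\,\bar G$ is standard normal
and independent of $G'$. Moreover $t_k(G')\ge0$, and
\[
G\in C_{n,k}\iff(n-k)\bar G>t_k(G') .
\]
For $u>0$, Jensen's inequality gives
$e^{u\EE t_k(G)/k}\le\frac1k\sum_j\EE e^{uG_j}=e^{u^2/2}/r$. Optimizing in $u$,
we get $\EE t_k(G')=\EE t_k(G)\le nL(r)$. Since $t\mapsto\Phi(-t)$ is convex and
decreasing on $[0,\infty)$,
\[
\omega(C_{n,k})=\EE\,\Phi\Bigl(-\frac{\sqrt n}{n-k}\,t_k(G')\Bigr)
\ge\Phi\Bigl(-\sqrt n\,\frac{L(r)}{1-r}\Bigr) .
\]
In \eqref{eq:omb}, we take $\sigma^2=2\log(1/r)-4\log\log(1/r)$, which is positive
for small $r$. We obtain
\begin{equation}
\frac{r}{\sqrt{\sigma^{-2}+6/\log^2(1/r)}}\le b_-\le b_+\le\frac{L(r)}{1-r} .
\label{eq:small}
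\end{equation}
Both outer terms are continuous functions of $r$ alone, and both are equivalent
to $L(r)$ as $r\to0$.

\medskip\noindent\emph{Step 4: conclusion.} Let $n\to\infty$ with $k/n$ tending
to a small $r>0$. By \eqref{eq:bulk}, $\sqrt{2\psi(r)}$ also lies between the
outer terms of \eqref{eq:small}. Hence $\psi(r)\sim r^2\log(1/r)$ as $r\to0$. In
particular, $\psi>0$ on $(0,1]$, so the convex function $\psi$ is strictly
increasing.

Given $\varepsilon$, there is therefore $r_0>0$ such that
$|b_\pm/\sqrt{2\psi(k/n)}-1|\le\varepsilon$ whenever $k/n\le r_0$. For
$k/n\ge r_0$ and large $n$, the same inequality follows from \eqref{eq:bulk} and
$\psi(r_0)>0$. This is \eqref{eq:sharp}.\qed

\subsection{Proof of Corollary~\ref{co:value} (worst optimal value)}

We have $k^*(n,\omega)\le k$ if $\omb(n,k)<\omega$, and $k^*(n,\omega)>k$ if
$\omega(C_{n,k})>\omega$. Let $k_0$ be the announced equivalent, and take
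$k=\lfloor uk_0\rfloor$, with $u\ne1$ fixed and close to $1$. We use
$\psi(r)\sim r^2\log(1/r)$, and $\Phi^{-1}(1-e^{-t})\sim\sqrt{2t}$ as
$t\to\infty$. The ratio $\beta(n,k)/\Phi^{-1}(1-\omega)$ then tends to $u$ in the
first two cases, and to $\sqrt{\psi(u\psi^{-1}(\alpha))/\alpha}$ in the third.
This limit exceeds $1$ if $u>1$, and is less than $1$ if $u<1$. We conclude with
\eqref{eq:sharp}.\qed

\subsection{Proof of Theorem~\ref{th:algo}}

\paragraph{Proof of $(i)$.}
We rely on two standard procedures. Let $D\subseteq[-R,R]^d$, with $R\ge1$, be a
convex set given by a separation oracle, and let $v\in(0,1)$.
\begin{itemize}
\item[(P1)] In time polynomial in $d$, $\log R$ and $\log(1/v)$, the shallow-cut
ellipsoid method either certifies that $D$ has volume less than $v$, or returns
a ball contained in $D$ whose inverse radius has polynomially bounded
logarithm~\cite[\S3.3, \S4.6]{GLS}.
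\item[(P2)] Suppose that such a ball is known, and let $V(x)$ be half the sum of
the squares of some of the components of $x$. One can estimate $\int_De^{-V}$
within a factor $e^{\pm\eta}$ with failure probability at most $\zeta$. One can
also sample from the density proportional to $e^{-V}$ on $D$, with error at most
$\zeta$ in total variation. The time is polynomial in $d$, $R$, $\log(1/v)$,
$1/\eta$ and $1/\zeta$~\cite{AK,LV}.
\end{itemize}
A separation oracle for $C$ yields one for each section of $C$, by restriction
of $y$. If that restriction vanishes, the section is empty.

Let $W$ be a table \eqref{eq:table1} or \eqref{eq:table2} with
$W_{n,k}=\omb(n,k)$. All its entries are at least $v=e^{-(k+1)}$. For
\eqref{eq:table1}, this follows from $c\ge0$. For \eqref{eq:table2}, it follows
from $i\mu_j\le\sqrt{k/6}$ and \eqref{eq:tail}. Set $\eta=\varepsilon/(9n)$ and
$R=\sqrt{2\log(4n/(\varepsilon v))}$. Then
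\[
\gamma_n(C\cap[-R,R]^n)\ge\gamma_n(C)-2ne^{-R^2/2}
\ge(1+\varepsilon/2)W_{n,k}>e^{3\eta n}W_{n,k} .
\]

The algorithm fixes the components one after the other. It maintains the section
$D\subseteq[-R,R]^j$ of $C\cap[-R,R]^n$ at the $n-j$ components already fixed,
together with a budget $i$. At most $k-i$ of the fixed components are nonzero,
and
\begin{equation}
\gamma_j(D)>e^{3\eta j}W_{j,i} .
\label{eq:invariant}
\end{equation}
This holds initially, with $(j,i)=(n,k)$. If $j=0$ or $i=0$, we fill the
remaining components with zeros. As in Lemma~\ref{le:table}, this gives a
$k$-sparse point of $C$.

Otherwise, let $h$ be the profile of $D$. We apply \eqref{eq:adm} to
$e^{-3\eta j}h$, which is a profile by Lemma~\ref{le:profile}, and we get
\begin{equation}
h(0)>e^{3\eta j}W_{j-1,i}\qquad\text{or}\qquad\sup h>e^{3\eta j}W_{j-1,i-1} .
\label{eq:dichotomy}
\end{equation}

We first locate a near maximum of $h$. For $t>0$, let $l(t)$ be the length of the
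interval $\{h\ge e^{-t}\sup h\}$. As $\log h$ is concave, $l$ is concave. It is
also nonnegative and nondecreasing, so $l(t)\le l(\eta)(1+t/\eta)$. Hence
\[
\int h=\sup h\int_0^\infty e^{-t}l(t)\,dt\le(1+1/\eta)\,l(\eta)\sup h .
\]
A point $s$ drawn with density proportional to $h$ therefore satisfies
$h(s)\ge e^{-\eta}\sup h$ with probability at least
$e^{-\eta}\eta/(1+\eta)\ge\eta/2$. Such a point is the first component of a
sample from (P2), where $V$ involves all the components but the first. The
required ball is supplied by (P1), since the volume of $D$ is at least
$\gamma_j(D)>v$. We draw $M=\lceil2\eta^{-1}\log(10n)\rceil$ independent points
$s_1,\dots,s_M$. With exact sampling, one of them is a near maximum with
probability at least $1-1/(10n)$.

We now consider the candidates $(s,i')=(0,i),(s_1,i-1),\dots,(s_M,i-1)$. By
\eqref{eq:dichotomy}, one of them satisfies
$h(s)/W_{j-1,i'}>e^{3\eta j-\eta}$. We discard the candidates for which (P1)
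certifies that $D_s$ has volume less than $v$. The good candidate is not among
them. For the others, we estimate $h(s)$ within a factor $e^{\pm\eta}$ by (P2),
or compute it by one oracle call if $j=1$. We keep the candidate with the largest
estimated ratio. Its true ratio exceeds $e^{3\eta j-3\eta}$, so
\eqref{eq:invariant} holds for $(D_s,j-1,i')$.

There are at most $n$ steps, each with at most $2M+1$ uses of (P2). With
$\zeta=1/(10n(2M+1))$, the total failure probability is at most $1/5$, and the
running time is polynomial in $n$ and $1/\varepsilon$.

\paragraph{Proof of $(ii)$.}
Choose $\delta\in(0,1/\sqrt n\,]$ with $\omega(K_{n,k}^\delta)\ge\omega$. For
$T\subseteq[n]$ of size $t$, let $K^T$ be the set of $x\ne0$ such that
$\sum_{j\in I}x_j\ge\delta|x|$ for $I=[n]$ and for all sets $I$ of size $n-k$
that meet $T$. It is universally Capra-convex by
Proposition~\ref{pr:universal}. It contains $K_{n,k}^\delta$, since averaging the
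constraints in \eqref{eq:Kdelta} gives the one for $I=[n]$. It also contains the
$t$-sparse indicator vector $\mathbf 1_T$. Finally, the support of every
$k$-sparse $x\in K^T$ contains $T$. Otherwise, $x$ would vanish on a set of size
$n-k$ that meets $T$.

We define a reference oracle for $K_{n,k}^\delta$. It accepts the points of this
set, and it answers $y=-\mathbf 1_{[n]}$ at $x=0$. At any other $x$, it takes the
first violated constraint $I$, in a fixed order, and answers
$y=\delta x/|x|-\mathbf 1_I$. Every $z$ that satisfies this constraint has
$\langle y,z\rangle\le0<\langle y,x\rangle$. The reference answer is thus valid
for $K^T$, except possibly when $I\cap T=\emptyset$. We equip $K^T$ with an oracle
that gives the reference answer outside this exceptional case.

Fix the random choices of the algorithm, and run it with the reference oracle
for at most $q$ calls. This run determines at most $q$ sets $I$ and at most one
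output. If $T$ meets all these sets, the run on $K^T$ is the same. So success on
$K^T$ requires $T$ to lie in the complement of one of the sets $I$, or in the
support of a $k$-sparse output. These are at most $q+1$ sets of size at most $k$,
none of which depends on $T$. For a uniformly random $T$, the probability of
success is therefore at most $(q+1)\binom kt/\binom nt$. Averaging over the
random choices of the algorithm gives the claim.\qed

\subsection{Proof of Corollary~\ref{co:transition} (computational threshold)}

We apply Theorem~\ref{th:sharp} with $\varepsilon/2$, and write
$\beta=\beta(n,k)$. The slope of $\log\Phi$ exceeds $1/2$ on $(-\infty,0]$, so
$\Phi(-(1-\varepsilon)\beta)\ge(1+\varepsilon\beta/4)\,\omb(n,k)$. For large $n$,
we have $\beta\ge\beta(n,1)\ge1/\sqrt n$. Item $(i)$ then follows from
Theorem~\ref{th:algo}$(i)$ with accuracy $\varepsilon/(4\sqrt n)$. Item $(ii)$
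follows from Theorem~\ref{th:algo}$(ii)$ with $t=k$, since
$\Phi(-(1+\varepsilon)\beta)<\omega(C_{n,k})$.\qed

\subsection{Proof of Proposition~\ref{pr:penalized}}

We may assume that the infimum is finite and, after adding a constant to $f$,
that it is zero. We show by induction on $n$ that every log-concave function
$F\le e^{\lambda\ell_0}$ satisfies $\int F\,d\gamma_n\le e^{nc(\lambda)}$. This is
clear for $n=0$. For $n\ge1$, set
$u(s)=\log\int F(s,\cdot)\,d\gamma_{n-1}-(n-1)c(\lambda)$. This function is
concave by Pr\'ekopa's theorem. The induction hypothesis, applied to
$F(0,\cdot)$ and to $e^{-\lambda}F(s,\cdot)$, gives $u(0)\le0$ and $u\le\lambda$.
Lemma~\ref{le:line} then gives $\EE e^{u(g)}\le e^{c(\lambda)}$, as required.

The supremum in \eqref{eq:psi} is attained, by Step~1 of
\S\ref{sec:proofsharp}. For the corresponding $f$, the function
$f+\lambda\ell_0$ is nonnegative and vanishes at the origin, and
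$\int e^{-f}d\gamma_n=e^{nc(\lambda)}$. So equality holds.\qed

\end{document}
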